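# Estimating the Rate–Distortion Function With m Reproduction Letters Given Fewer Than m Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A memoryless source on an arbitrary alphabet is to be reproduced with m letters. The distortion measure is arbitrary, except that each source letter has a reproduction of zero distortion. We prove that the whole rate–distortion function can be estimated consistently from N ≤ m samples, uniformly over sources and distortion measures, if and only if m/N grows more slowly than every fixed iterate of the logarithm of N. In this range the minimax root-mean-square error has exact order (log\* m − log\*(m/N))⁻². The lower bound holds already at a single distortion level, for a known distortion matrix with N source letters.**

***Index Terms*—Approximation theory, consistency, distribution-free bounds, estimation, minimax risk, rate–distortion function.**

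Paninski [1] discovered that the entropy of a distribution on $m$ bins can be estimated from $N=o(m)$ independent and identically distributed (i.i.d.) samples. Thus one can measure how far a source can be compressed with too few samples to learn the source. The threshold is now known to be $m/\log m$, and the minimax error at $N=m$ is of order $1/\log m$ [2]–[4]. These results rely on the invariance of entropy under relabeling of the bins.

This correspondence asks whether the phenomenon survives when compression is lossy. The rate–distortion function is neither symmetric nor a sum over bins, and the source may be continuous, so that no letter is ever seen twice. Harrison and Kontoyiannis [5] proved consistency of the plug-in estimator for a fixed source. Sufficient sample sizes for that estimator on finite alphabets appear in [6], and sample-based numerical bounds in [7]. We know of no earlier distribution-free guarantee of consistency with fewer samples than letters. We show that there is one, find its exact range, and determine the minimax error in that range up to a constant factor.

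Let $X$ have law $p$ on any measurable space. Let $d(x,y)\in[0,\infty)$, for $y\in[m]\equiv\{1,\ldots,m\}$, be a measurable distortion function with the usual normalization $\min_y d(x,y)=0$. The rate–distortion function, in nats, is

$$R(D)=\inf\{I(X;Y):E\,d(X,Y)\le D\},\qquad D\ge0 .$$

For Hamming distortion, $R(0)$ is the entropy. Write $\log^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, and $\log^*t$ for the least $j\ge0$ with $\log^{(j)}t\le1$. For $N\le m$, define

$$\Lambda(m,N)\equiv1+\log^*m-\log^*(m/N).$$

*Theorem 1:* There are absolute constants $C$ and $\Lambda_0$ such that, if $N\le m$ and $\Lambda(m,N)\ge\Lambda_0$, some estimator $\hat R$ satisfies

$$E\sup_{D\ge0}\big(\hat R(D)-R(D)\big)^2\le C\,\Lambda(m,N)^{-4}$$

for every source and every normalized distortion function with $m$ reproduction letters. The estimator sees only the $N\times m$ array $d(X_t,y)$.

The size of the source alphabet plays no part in this bound. It yields consistency with a vanishing number of samples per letter.

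*Corollary 2:* Let $m_N\ge N$, and suppose that $m_N/N=O(\log^{(j)}N)$ for every fixed $j$. Then the whole curve $R$ has an estimator that is uniformly consistent in mean square.

Neither the range nor the rate can be improved.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Whenever $2\le M\le\min(m,N)$, there are a normalized $M\times m$ distortion matrix and a level $D_0$ for which

$$\inf_{\hat R}\sup_pE\big(\hat R-R(D_0)\big)^2\ge c\,(M/N)^2\,\Lambda(m,M)^{-4}.$$

The infimum is over all estimators that know the matrix and observe $N$ samples.

With $M=N$, this matches Theorem 1 and shows that the condition of Corollary 2 is necessary. The minimax root-mean-square error at $N=m$ is therefore of order $(\log^*m)^{-2}$. Consistency is possible with $m/\log^*m$ samples, and impossible with $m/\log\log\log m$.

We approach $R$ through its Legendre transform. For vectors in $\Re^m$, products and inequalities are coordinatewise, $|Q|$ is the sum of the coordinates, and $\mathbf 1$ is the all-ones vector. Call a random vector $a\in[0,1]^m$ *normalized* if $\max_ya_y=1$, and put

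$$G(a)\equiv\max_{Q\ge0,\ |Q|=1}E\log\langle a,Q\rangle .$$

With $a_y(s)=e^{-s\,d(X,y)}$ and $F(s)=-G(a(s))$, the classical dual formula [8] reads

$$R(D)=\sup_{s\ge0}\,[F(s)-sD].\tag{1}$$

(It extends to $D=0$ by monotone convergence and compactness of the simplex.) The main task is thus to estimate $G$.

*Proposition 4:* Under the hypotheses of Theorem 1, for any normalized $a$, the value $G(a)$ can be estimated from $N/2$ i.i.d. copies of $a$ to within $C\Lambda(m,N)^{-2}$, with probability at least $1-m^{-6}$.

After normalization, $G$ is also the best expected log-likelihood among mixtures of $m$ given densities, and the growth rate of the log-optimal portfolio on $m$ assets.

The estimator treats small and large coordinates of $Q$ differently. Optimization over coordinates below $L/m$ can be imitated by a polynomial in $p$ whose degree depends only on $L$. As in [1], we control its bias by approximation theory and its fluctuations by McDiarmid's inequality [9]. (Kong and Valiant [10] also use polynomials to estimate an optimal value without finding the optimizer.) Very large coordinates are so few that we can search over them. Some range of intermediate sizes must carry little mass, an observation familiar from the strong regularity lemma [11]. To obtain the exponent two, we pass through all the ranges in turn, with step sizes like those of the Frank–Wolfe method [12].

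Three lemmas prepare the proof. Below, "large" means larger than an absolute constant. Our estimators use auxiliary randomness, which can be averaged out of Theorem 1 by Jensen's inequality. For a tensor $\sigma$ on $[m]^k$, let $\|\sigma\|_1$ be the sum of its absolute entries, and let

$$\|\sigma\|_*\equiv\max_{i\le k}\max_{y}\sum_{\mathbf y:\,y_i=y}|\sigma(\mathbf y)|.$$

*Lemma 5 (Damped Moment Tensors):* Let $L\ge1$ and $u\ge2L^3$ be integers, with $u$ large and $m\ge L^3u^3$. Let $b\ge0$ be a random vector with $|b|\le1$. Put

$$g=\lfloor m/(L^3u^3)\rfloor,\qquad\pi_y=Eb_y,\qquad\theta_y=(1-\pi_y)^{gu^3},$$

$$\tau_k(y_1,\ldots,y_k)=m\,E\prod_{i\le k}\theta_{y_i}b_{y_i}.$$

Then $|\mathbf 1-\theta|\le mL^{-3}$ and $\|\tau_k\|_*\le L^3$. For each $k\le L^3$, at most $3m/u$ copies of $b$ give an estimator with

$$\|E\hat\tau_k-\tau_k\|_*\le1/u,\qquad\|\hat\tau_k\|_*\le\exp(u^4).$$

Changing one copy, together with its auxiliary randomness, changes $\hat\tau_k$ by at most $\exp(u^4)$ in $\|\cdot\|_1$.

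*Proof:* We have $m/(2L^3)\le gu^3\le m/L^3$. Hence $1-\theta_y\le m\pi_y/L^3$ and $m\pi_y\theta_y\le m/(egu^3)\le L^3$, which gives the first two claims.

From each copy of $b$ we draw conditionally independent *labels*, equal to $y$ with probability $b_y$ and null otherwise. Put $t_y=g\pi_y$ and $\zeta_y=(1-\pi_y)^g\le e^{-t_y}$, so that $\theta_y=\zeta_y^{u^3}$.

We first estimate $\theta$, using the approximation of monomials in [13], [14]. If $S$ is the endpoint of a simple random walk of $u^3-1$ steps, the Chebyshev recurrence gives $\zeta^{u^3-1}=E\,\mathrm{Ch}_{|S|}(\zeta)$, where $\mathrm{Ch}_j$ is the $j$th Chebyshev polynomial. Define

$$P(\zeta)=\zeta\,E\big[\mathrm{Ch}_{|S|}(\zeta)\,1(|S|\le u^2)\big].$$

This polynomial has degree at most $u^2+1$ and absolute coefficient sum at most $3^{u^2}$. By Hoeffding's inequality,

$$|P(\zeta_y)-\theta_y|\le2e^{-u/2}\zeta_y.\tag{2}$$

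Take $u^2+1$ groups of $g$ copies, with one label from each copy. In $P$, replace $\zeta^j$ by the indicator that $y$ is absent from the first $j$ groups. The result $\hat\theta_y$ has mean $P(\zeta_y)$ and magnitude at most $3^{u^2}$. Changing one copy affects at most two coordinates of $\hat\theta$.

Next draw a $k$-tuple of labels from each of $g$ further copies. Delete every tuple that contains a null label, or a label occurring more than $\Gamma=\lceil e^u\rceil$ times among all $kg$ labels. Let $\hat\nu$ give mass $m/g\le u^4$ to each remaining tuple. Then $\|\hat\nu\|_*\le u^4\Gamma$. Changing one copy alters the status of at most $2k$ label values, so it changes $\hat\nu$ by at most $u^4(2+2k\Gamma)$ in $\|\cdot\|_1$.

With $k$ independent versions of $\hat\theta$, set

$$\hat\tau_k(\mathbf y)=\hat\nu(\mathbf y)\prod_{i\le k}\hat\theta^{(i)}_{y_i}.$$

This uses at most $3ku^2g\le3m/u$ copies, and both bounds by $\exp(u^4)$ follow from those just given.

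It remains to bound the bias. Let $\nu=mEb^{\otimes k}$. Then $E\hat\nu(\mathbf y)=\nu(\mathbf y)(1-\varepsilon(\mathbf y))$, where Markov's inequality bounds the deletion probability by

$$\varepsilon(\mathbf y)\le\frac{k}{\Gamma-k}\sum_it_{y_i}.$$

Together with (2) and $\theta\le\zeta$, this gives

$$|E\hat\tau_k-\tau_k|(\mathbf y)\le6ke^{-u/2}\,\nu(\mathbf y)\prod_i(1+t_{y_i})e^{-t_{y_i}}.$$

Each factor in the product is at most one. Each marginal of $\nu$ at $y$ is at most $m\pi_y\le u^4t_y$. Since $t(1+t)e^{-t}\le1$, the bias has norm at most $6ku^4e^{-u/2}\le1/u$. □

Now fix a normalized $a$. For nonnegative vectors $Q$ and $B$, define

$$\Phi(Q)\equiv E\log\langle a,Q\rangle-|Q|+1,\qquad V(B,L)\equiv\max_{0\le Q\le(L/m)\mathbf 1}\Phi(B+Q).$$

The function $\Phi$ is concave. Its maximum is $G=G(a)$, because $\log t\le t-1$. Write $\bar B=B+(L/m)\mathbf 1$ and $T(L)=\exp^{(5)}(L)$.

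*Lemma 6 (Optimization Over Small Coordinates):* Let $L$ be a large integer, let $m\ge T(L)$, and let $B\ge\mathbf 1/(Lm)$ be given. From at most $m/L$ copies of $a$, one can estimate $V(B,L)-\Phi(\bar B)$ to within $1/L$, with failure probability at most $2e^{-m/T(L)}$.

*Proof:* We make six approximations, each with error at most $L^{-2}$. Put $b=(L/m)\,a/\langle a,\bar B\rangle$. Then $|b|\le L^2/(1+L^2)$, and

$$V(B,L)-\Phi(\bar B)=\max_{w\in[0,1]^m}\Big\{E\log(1-\langle b,w\rangle)+\frac Lm|w|\Big\}.$$

Apply Lemma 5 with

$$W=\lceil\exp^{(2)}(L^{25})\rceil,\qquad u=\lceil\exp(W^2)\rceil .$$

First, replace $b$ by $\theta b$. The maximum does not decrease. Comparing $w$ with $\theta w$ shows that it increases by at most $(L/m)|\mathbf 1-\theta|\le L^{-2}$.

Second, truncate the series for the logarithm after $L^3$ terms. The error is at most $(1+L^2)e^{-L^3/(1+L^2)}\le L^{-2}$. Our target is now the maximum of $\Psi/m$ over the cube, where

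$$\Psi(w)=L|w|-\sum_{k\le L^3}\frac1k\langle\tau_k,w^{\otimes k}\rangle .$$

Write $\tau_k[v_2,\ldots,v_k]$ for the vector obtained by contracting the last $k-1$ indices of $\tau_k$ against $v_2,\ldots,v_k$. Then

$$\nabla\Psi(w)=L\mathbf 1-\sum_{k\le L^3}\tau_k[w,\ldots,w].$$

On the cube, $\Psi$ is concave and $\|\nabla\Psi\|_\infty\le2L^6$. Its Hessian has absolute row sums, and hence spectral norm, at most $L^9$.

Third, starting at $w=0$, take $L^{11}$ steps of projected gradient ascent,

$$w\leftarrow\mathrm{clip}\big(w+L^{-9}\nabla\Psi(w)\big),$$

where each coordinate is clipped to $[0,1]$. For a concave function with $\beta$-Lipschitz gradient, $i$ such steps of size $1/\beta$ leave an error at most $\beta\|w^*\|_2^2/(2i)$, where $w^*$ is a maximizer [15]. The error in $\Psi/m$ is therefore at most $L^{-2}$.

Fourth, replace the clipping function by its Bernstein polynomial on $[-1,2]$, of degree $J=\lceil\exp(L^{12})\rceil$. This polynomial maps $[-1,2]$ into $[0,1]$, has error at most $2/\sqrt J$, and has absolute coefficient sum at most $2^J$. The exact step is $2$-Lipschitz in the sup-norm. The final iterate therefore moves by at most $2^{L^{11}+1}/\sqrt J$ in that norm, and $\Psi/m$ changes by at most $L^{-2}$.

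We have arrived at a polynomial in the tensors. Call a vector expression a *tree* if it is built from $\mathbf 1$ by coordinatewise products and the maps $\tau_k[\cdots]$. Say that an expression has *size* at most $w_0$ if it is a linear combination of trees, each with at most $w_0$ occurrences of tensors, whose coefficients have absolute sum at most $w_0$. One step takes size $w_0\ge L$ to size at most

$$(2w_0^{L^3})^J\le w_0^{\exp(L^{13})}.$$

Hence the final value of $\Psi/m$ is the coordinate average of an expression of size at most $W$, with known coefficients.

If arbitrary tensors $\sigma_1,\ldots,\sigma_r$ of the appropriate orders are placed at the occurrences in a tree, induction on the tree gives, for each $j$,

$$\|\text{tree}\|_\infty\le\prod_i\|\sigma_i\|_*,\qquad\|\text{tree}\|_1\le\|\sigma_j\|_1\prod_{i\ne j}\|\sigma_i\|_*.\tag{3}$$

Form $W$ independent versions of each $\hat\tau_k$, using at most $3L^3Wm/u\le m/L$ copies in all. Within each tree, put a different version at each occurrence. This defines the estimator.

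The fifth error is its bias. By multilinearity, independence, and the first bound in (3), it is at most $W^2(L^3+1)^W/u\le L^{-2}$.

The sixth is its fluctuation. By the second bound in (3), one copy changes the estimator by at most $W\exp(Wu^4)/m$. McDiarmid's inequality bounds the probability of a deviation above $L^{-2}$ by

$$2\exp\Big(-\frac{2m}{L^4W^2\exp(2Wu^4)}\Big)\le2e^{-m/T(L)}.\qquad\square$$

The next lemma says that a step toward the optimum can be replaced by one of two partial steps, at a cost of second order in the step size.

*Lemma 7 (Two Partial Steps):* Let $Q$ have positive coordinates, let $0\le U\le Q^*$, and let $0\le\alpha\le1/3$. Put

$$Q'=(1-\alpha)Q+\alpha(Q^*-U),\qquad Q''=Q+\frac{\alpha}{1-\alpha}U .$$

If $\Phi(Q^*)$ is finite, then

$$\max\{\Phi(Q'),\Phi(Q'')\}\ge\Phi(Q)+\frac\alpha2\big(\Phi(Q^*)-\Phi(Q)\big)-\alpha^2|U|.$$

*Proof:* Concavity gives $\Phi(Q'+\alpha U)\ge\Phi(Q)+\alpha(\Phi(Q^*)-\Phi(Q))$. Since $Q'\ge(1-\alpha)Q$,

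$$\begin{aligned}\Phi(Q'+\alpha U)-\Phi(Q')&\le E\log\Big(1+\frac{\alpha\langle a,U\rangle}{(1-\alpha)\langle a,Q\rangle}\Big)-\alpha|U|\\&=\Phi(Q'')-\Phi(Q)+\frac{\alpha^2}{1-\alpha}|U|.\end{aligned}$$

Combine these inequalities, and bound the maximum below by the average. □

*Proof (Proposition 4):* We construct vectors $B_0,\ldots,B_\ell$ from the data, so that $V(B_j,L_j)$ approaches $G$. Write $\Lambda=\Lambda(m,N)$ and set

$$\ell=\lfloor\Lambda/10\rfloor,\quad K=\lceil2^\ell m/N\rceil,\quad L_0=K^4,\quad L_{j+1}=\lceil\exp T(L_j)\rceil .$$

All these numbers are large if $\Lambda_0$ is. We have $\log^*L_0\le\log^*(m/N)+\ell+2$ and $\log^*L_{j+1}\le\log^*L_j+7$. Therefore $L_{\ell+1}<m$, and in particular $K\le T(L_\ell)\le\log m$. Divide the data into $\ell+2$ batches of size $n=\lfloor N/(2\ell+4)\rfloor\ge m/K$.

Let $\mathcal S_j$ consist of the nonnegative vectors of mass at most one whose nonzero coordinates are multiples of $1/m$ and at least $L_j/m$. Such a vector is determined by its support and its set of partial sums. Each is a set of at most $m/L_j$ elements chosen from $m$, so

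$$|\mathcal S_j|\le(eL_j)^{2m/L_j}\le\exp(m/\sqrt{L_j}).\tag{4}$$

Take a probability vector attaining $G$, and round its coordinates of size at least $L_0/m$ down to multiples of $1/m$. The result $Q^*$ satisfies $\Phi(Q^*)\ge G-1/K$. Let $S_j\in\mathcal S_j$ be the part of $Q^*$ formed by its coordinates of size at least $L_j/m$. These vectors are used only in the analysis.

*The starting point.* We use a damped form of Cover's universal portfolio [16]; a related shift of the loss appears in [17]. Let $a_1,\ldots,a_n$ be the first batch, and let $\rho_1$ be uniform on $\mathcal S_0$. Define

$$Z_t=\sum_S\rho_t(S)\,(S+\mathbf 1/m),\qquad r_t(S)=\frac{\langle a_t,S+\mathbf 1/m\rangle}{\langle a_t,Z_t\rangle},$$

$$\rho_{t+1}(S)=\rho_t(S)\,\frac{K+r_t(S)}{K+1}.$$

Each $\rho_t$ is a probability vector. From $\rho_{n+1}(S_0)\le1$ and (4),

$$\sum_t\log\big(1+r_t(S_0)/K\big)\le\log|\mathcal S_0|+n/K\le2n/K .$$

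The summands lie in $[0,\log 3m]$. By Azuma's inequality, their conditional means sum to at most $3n/K$, except with probability $e^{-\sqrt m}$. Put $B_0=n^{-1}\sum_tZ_t$. Convexity of $z\mapsto\log(1+c/z)$ gives

$$E\log(1+r/K)\le3/K,\qquad r\equiv\langle a,S_0\rangle/\langle a,B_0\rangle,\tag{5}$$

where the expectation is over a fresh $a$. Hence $E\log(1+r)\le3$. Also $B_0\ge\mathbf 1/m$ and $|B_0|\le2$. Writing $\Delta_j=\Phi(Q^*)-V(B_j,L_j)$, we obtain

$$\Delta_0\le\Phi(Q^*)-\Phi(B_0+Q^*-S_0)\le5 .$$

*The stages.* Let $\mathcal A=\{0\}\cup\{4/i:12\le i\le\ell+11\}$. At stage $j=0,\ldots,\ell-1$, the candidates $(B,L)$ are the pair $(B_j,L_{j+1})$ and all pairs

$$\big((1-\alpha)B_j+\alpha S,\ L_j\big),\qquad\alpha\in\mathcal A,\quad S\in\mathcal S_{j+1}.$$

We will take $B_{j+1}$ from among these. By induction, every candidate has $|B|\le2$ and $B\ge(2/3)^\ell B_0\ge B_0/K$, so Lemma 6 applies to it. Give it the score

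$$\big[V(B,L)-\Phi(\bar B)\big]+E\log\min\Big\{\frac{\langle a,\bar B\rangle}{\langle a,B_j\rangle},L^2\Big\}-|\bar B| .$$

Without the truncation at $L^2$, this would be $V(B,L)$ plus a number common to all candidates. Truncation can only lower a score. For the pair $(B_j,L_{j+1})$, and for the pairs with $S=S_{j+1}$, the ratio is at most $1+KL+Kr\le L^2(1+r/K)$. By (5), their scores are lowered by at most $3/K$.

On a fresh batch, estimate the first term of each score by Lemma 6 and the second by its sample mean. Hoeffding's inequality applies to the latter, whose summands have range at most $3\log L$. A given score is thus estimated to within $2/K$, except with probability $4e^{-m/T(L)}$. By (4), all scores are so estimated except with probability

$$4(\ell+1)\exp\Big(\frac m{\sqrt{L_{j+1}}}-\frac m{\log L_{j+1}}\Big)+4e^{-m/\log m}\le e^{-\sqrt m}.$$

Let $B_{j+1}$ be the vector of a candidate with the highest estimated score. Since $V$ is nondecreasing in $L$, for every $\alpha\in\mathcal A$ we have

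$$V(B_{j+1},L_{j+1})\ge\max\big\{V((1-\alpha)B_j+\alpha S_{j+1},L_j),\ V(B_j,L_{j+1})\big\}-7/K.\tag{6}$$

Apply Lemma 7 to the vector $Q$ at which $V(B_j,L_j)=\Phi(Q)$ is attained, with $U=S_j-S_{j+1}$. The vector $Q'$ is feasible for the first value on the right of (6), since

$$Q'-(1-\alpha)B_j-\alpha S_{j+1}=(1-\alpha)(Q-B_j)+\alpha(Q^*-S_j)$$

has coordinates in $[0,L_j/m]$. The vector $Q''$ is feasible for the second, since $L_j+L_{j+1}/2\le L_{j+1}$. With $\gamma_j=|S_j-S_{j+1}|$, it follows that

$$\Delta_{j+1}\le(1-\alpha/2)\Delta_j+\alpha^2\gamma_j+7/K\qquad\text{for all }\alpha\in\mathcal A.\tag{7}$$

*The rate.* The numbers $\Delta_j'=\Delta_j-7j/K$ satisfy (7) without its last term. Since $\sum_j\gamma_j\le1$, at least $\ell/2$ stages have $\gamma_j\le2/\ell$. At these stages use $\alpha=4/i$ with $i=12,13,\ldots$ in succession, and at the others use $\alpha=0$. The stage with index $i$ gives

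$$i(i-1)\Delta'_{j+1}\le(i-1)(i-2)\Delta'_j+32/\ell .$$

Telescoping yields $\Delta'_\ell\le(550+32)/(\ell/2)^2$. Since $K\ge2^\ell$,

$$0\le G-V(B_\ell,L_\ell)=O(\ell^{-2}).$$

On the last batch, estimate $V(B_\ell,L_\ell)$ by Lemma 6 together with the sample mean for $\Phi(\bar B_\ell)$. The summands of this mean have range at most $2\log m$, so the error is at most $2/K$ except with probability $e^{-\sqrt m}$. The total failure probability is at most $(\ell+2)e^{-\sqrt m}\le m^{-6}$. □

*Proof (Theorem 1):* Let $a,a'$ be jointly distributed normalized vectors, and let $0<\eta<1$. Replacing an optimal $Q$ for $a$ by $(Q+\eta\mathbf 1)/(1+m\eta)$ shows that

$$G(a)-G(a')\le m\eta+\log(1/\eta)\,\Pr\{\max_y(a_y-a'_y)>\eta\}.\tag{8}$$

In particular $F$ is continuous. It is also nondecreasing, with $F(0)=0$ and $F\le\log m$.

Use the first $\lfloor N/2\rfloor$ samples to choose a grid of slopes. It contains zero and every solution $s$ of

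$$e^{-s\,d(X_t,y)}=i/m^2,\qquad d(X_t,y)>0,\quad i\in[m^2].$$

The grid has at most $m^4$ points.

Put $\epsilon=\Lambda^{-2}$. Starting at zero, mark off as many consecutive intervals as possible on each of which $F$ increases by exactly $\epsilon$. There are at most $\epsilon^{-1}\log m$ of them. By (8) with $\eta=m^{-2}$, each sample puts a grid point in a given interval with probability at least $\epsilon/(4\log m)$. Since $\lfloor N/2\rfloor\ge m/\log m$, every interval receives a point, except with probability $m^{-2}$. In that event, every $s$ has a grid point $s'\le s$ with $F(s')\ge F(s)-2\epsilon$.

Apply Proposition 4 to the remaining samples at every grid point. Let $\hat R(D)$ be the maximum of $\hat F(s)-sD$ over the grid, clipped to $[0,\log m]$. By (1), the error is $O(\Lambda^{-2})$ for all $D$ at once, except with probability $2m^{-2}$. The exceptional event adds at most $2m^{-2}\log^2m=O(\Lambda^{-4})$ to the mean-square error. □

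*Proof (Corollary 2):* We check that the stated condition is equivalent to $\Lambda(m_N,N)\to\infty$. Under the condition, $m_N/N\le\log^{(j)}N$ eventually, for each $j$. Hence $\Lambda>j$ eventually.

Conversely, suppose that $\Lambda\to\infty$. Then $m_N\le N^2$ eventually, since $m>N^2$ forces $\Lambda\le2$. Thus $\log^*m_N\le\log^*N+1$, and $\log^*N-\log^*(m_N/N)\to\infty$. This gives the condition. □

For the converse, we hide one bit at the top of a tree whose degrees grow like a tower. Layered constructions with such growth go back to Gowers's lower bound for the regularity lemma [18]. Each of our layers uses the following object.

A *pattern* is a map from a subset of $[k]$ to $[q]$. A *$(q,k,t)$-gadget* assigns to each state $s\in[2q]$ a law $\mu_s$ on $[q]^k$ and a family $\mathcal H_s$ of patterns. All its patterns have domains of the same size, and three conditions hold.

1. The joint law of any $t$ coordinates under $\mu_s$ does not depend on $s$.
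2. Almost surely, $\sigma\sim\mu_s$ is a union of patterns in $\mathcal H_s$ with disjoint domains.
3. With probability at least $1-4/q$, the word $\sigma\sim\mu_s$ is *sound*: no pattern in any $\mathcal H_{s'}$ with $s'\ne s$ agrees with $\sigma$ on more than a fraction $4/q$ of its domain.

The number of patterns means $\sum_s|\mathcal H_s|$.

*Lemma 8 (Existence of Gadgets):*

(a) For $q=2^{10}$, there is a constant $c_1\in(0,1)$ such that for all large $k$ there is a $(q,k,\lfloor c_1k\rfloor)$-gadget with at most $q^k$ patterns.

(b) If $q\ge2^{10}$, and $t\ge q^2$ is a multiple of $q$, there is a $(q,k,t)$-gadget with $k=t^{40q^2}$ and at most $k$ patterns.

*Proof:* Part (a) is the standard way of sharing a secret with a linear code. Let $u=\lfloor k/q^3\rfloor$, and let $A$ be a uniform $(u+2)\times k$ matrix over $\mathbb F_q$. The probability that $vA$ has more than $4k/q$ zeros for some $v\ne0$ is at most $q^{u+2}e^{-18k/q^2}$. The probability that some $t$ columns of the first $u$ rows are dependent is at most $\binom ktq^{t-u}$. Both tend to zero when $t=\lfloor c_1k\rfloor$ and $c_1$ is small. Fix $A$ avoiding both events, and identify the states with distinct elements of $\mathbb F_q^2$. Take $\mathcal H_s=\{(\xi,s)A:\xi\in\mathbb F_q^u\}$, with $\mu_s$ uniform on it.

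Part (b) adapts the polynomial method for the collision problem [19], using Zhandry's small-range distributions [20]. Draw a list of $J$ independent uniform letters from $[t^{15}]$, and sample $t^7$ times with replacement from this list. Let $\nu_J$ be the law of the resulting sequence, and let $\nu_\infty$ be the law of $t^7$ independent uniform letters. The list indices used by $t$ given positions induce any specified partition into $i$ blocks with probability $J(J-1)\cdots(J-i+1)/J^t$. Each $t$-coordinate marginal of $\nu_J$ is therefore a polynomial in $1/J$ of degree at most $t$. Its value at zero is the corresponding marginal of $\nu_\infty$.

Every point of $I=[0,t^{-3}]$ is within $t^{-6}$ of some $1/J$ with $t^3\le J\le t^6$. For a polynomial $P$ of degree at most $t$, Markov's inequality for derivatives gives $\max_I|P'|\le2t^5\max_I|P|$. Hence

$$|P(0)|\le\frac t{t-2}\max_{t^3\le J\le t^6}|P(1/J)| .$$

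By duality there are real weights $\rho_J$, for $J$ in this range, such that $P(0)=\sum_J\rho_JP(1/J)$ for all such $P$ and $\sum_J|\rho_J|\le t/(t-2)$. Put $z=\sum_J\rho_J^+\le(t-1)/(t-2)$. The probability laws

$$\nu'=z^{-1}\sum_J\rho_J^+\nu_J,\qquad\nu''=z^{-1}\Big(\nu_\infty+\sum_J\rho_J^-\nu_J\Big)$$

have the same $t$-coordinate marginals. A sequence from $\nu'$ takes at most $t^6$ values. A sequence from $\nu''$ has distinct entries except with probability $1/(t-1)+1/(2t)\le2/t$.

In state $s$, draw $2q$ independent sequences, the $s$th from $\nu'$ and the others from $\nu''$. Each of the $t^7$ positions then carries a word of $2q$ letters. Encode each word by a $q$-ary code of length $k/t^7$ in which distinct codewords agree in at most a fraction $2/q$ of the places. A random code has this property with positive probability, by Hoeffding's inequality. Concatenating the codewords defines $\mu_s$. Condition 1 holds because $t$ coordinates involve at most $t$ positions.

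A pattern in $\mathcal H_s$ chooses $q$ distinct positions and assigns encoded words to them, at least $q-1$ of which have the same $s$th letter. There are at most $2q\,t^{7q+30q^2}\le k$ patterns.

For condition 2, greedily remove sets of $q-1$ positions with a common $s$th letter. Fewer than $qt^6\le t^7/q$ positions are left over, so we obtain at least $t^7/q$ sets. Keep exactly $t^7/q$ of them, and add one unused position to each.

For condition 3, all sequences other than the $s$th have distinct entries, except with probability $4q/t\le4/q$. A pattern for another state then has the true word at no more than two of its $q$ positions. Its agreement with $\sigma$ is at most $2/q+2/q$. □

*Proof (Theorem 3):* Rows and columns can be duplicated, so it suffices to use at most $M$ source letters and at most $m$ reproduction letters. If $M$ is bounded, take Hamming distortion on two letters and $D_0=0$. The Bernoulli sources with parameters $0$ and $1/(10N)$ then give a lower bound of order $N^{-2}$. We may therefore take $M$ large. We may also assume $m\le M^2$, since $\Lambda(M^2,M)\le2$.

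*The forest.* Put $q_j=2^{j+10}$ and $e_j=40q_{j-1}^2$. At level 1, use Lemma 8(a) with

$$k_1=k_*+\lfloor\log(m/M)/\log q_0\rfloor,\qquad t_1=\lfloor c_1k_1\rfloor,$$

where $k_*$ is a large absolute constant. At level $j\ge2$, use Lemma 8(b) with $q=q_{j-1}$, taking $t_j$ to be the largest multiple of $q_{j-1}$ such that

$$k_j\equiv t_j^{e_j}\le\exp(t_{j-1}-1).\tag{9}$$

Choose $k_*$ so that $\sqrt{t_1}\ge4e_2$ and $\exp^{(2)}(t_1^{1/4})\ge m/M$. Since $e_{j+1}=4e_j$, induction gives $t_j\ge\exp\sqrt{t_{j-1}}$ and $\sqrt{t_j}\ge4e_{j+1}$. Thus the gadgets exist, and $t_j^{1/4}\ge\exp(t_{j-1}^{1/4})$.

Let $M'=M/C_*$, where $C_*$ is a large constant depending on $k_*$. Let $\ell\ge1$ be maximal with $k_1\cdots k_\ell\le M'$. The growth of $t_j$ implies $\log^*m\ge\ell-3+\log^*(m/M)$, so

$$\ell\le3\Lambda(m,M).\tag{10}$$

Take $\lfloor M'/(k_1\cdots k_\ell)\rfloor<k_{\ell+1}$ trees, with leaves at level 0 and roots at level $\ell$. A node at level $j$ has $k_j$ children. There are between $M'/2$ and $M'$ leaves in all.

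Each node $v$ at level $j$ has a state $s(v)\in[q_j]$. Given that state, the states of its children are drawn from the law $\mu_{s(v)}$ of the level-$j$ gadget, independently at different nodes. Under the first prior all roots have state 1. Under the second all have state 2.

*The source and the distortion.* Give each node $v$ at level $j$ its own block $\{\pm1\}^{q_j}$ of source letters. Let $u_v$ be uniform on the block, and let $u^\pm_{v,s}$ be uniform on the half where coordinate $s$ is $\pm1$. The states determine the distribution

$$p^\circ=\frac1{2\ell}\Big(\operatorname*{avg}_{\text{leaves }v}u^+_{v,s(v)}+2\sum_{j=1}^{\ell-1}\operatorname*{avg}_{v\text{ at level }j}u_v+\operatorname*{avg}_{\text{roots }v}u^-_{v,1}\Big).$$

Each reproduction letter $y$ is associated with a distribution $b_y$. These distributions are all the $u_v$, together with

$$\tfrac12u^-_{v,s}+\tfrac12\operatorname*{avg}_{w\in\operatorname{dom}\pi}u^+_{w,\pi(w)}\tag{11}$$

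for each internal node $v$, state $s$, and pattern $\pi\in\mathcal H_s$ on the children of $v$.

Levels 0 and 1 use $O(M')$ source letters and $O(M'q_0^{k_*}m/M)$ reproduction letters. A node at level $j\ge2$ uses at most $k_j+1$ of each kind, so these levels add $O(M')$. For large $C_*$, there are fewer than $M$ source letters and at most $m$ reproduction letters.

For $x$ in a block at level $j$, put $\beta_x=2^{-q_j}=\max_yb_y(x)$, and define

$$d(x,y)=\log\big(\beta_x/b_y(x)\big).$$

We allow infinite entries for the moment. Add one source letter $\star$ with $d(\star,y)=0$ for all $y$. The source is

$$p=\lambda p^\circ+(1-\lambda)\delta_\star,\qquad\lambda=\frac{c_1}{2e^2}\,\frac{M'}N .$$

Then

$$F(1)=\lambda\kappa+\lambda\min_Q\mathrm{KL}\Big(p^\circ\,\Big\|\,\sum_yQ_yb_y\Big),\tag{12}$$

where $\kappa=H(p^\circ)+\sum_xp^\circ_x\log\beta_x$, with $H$ the entropy, does not depend on the states.

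*The first prior.* Since $u^+_{v,s}+u^-_{v,s}=2u_v$,

$$p^\circ=\frac1\ell\sum_{j=1}^\ell\operatorname*{avg}_{v\text{ at level }j}\Big(\tfrac12u^-_{v,s(v)}+\tfrac12\operatorname*{avg}_{w\text{ child of }v}u^+_{w,s(w)}\Big).$$

By condition 2, $p^\circ=\sum_yQ_yb_y$ for a $Q$ that gives mass $1/\ell$ to the distributions (11) of each level. Within one level these distributions have equal entropy. Hence $h=\sum_yQ_yH(b_y)$ does not depend on the states.

Give the pair $(x,y)$ probability $\lambda Q_yb_y(x)$, and give $(\star,y)$ probability $(1-\lambda)Q_y$. This coupling has mutual information $\lambda(H(p^\circ)-h)$ and distortion

$$D_0\equiv\lambda\Big(h+\sum_xp_x^\circ\log\beta_x\Big).$$

Thus, under the first prior, always

$$R(D_0)\le\lambda\kappa-D_0.\tag{13}$$

*The second prior.* Put $\eta_j=4/q_{j-1}$, so that $\sum_{j\ge1}\eta_j=1/128$. Call a node sound if the word of its children's states is sound, and *live* if all its proper ancestors are sound. By condition 3 and Markov's inequality, at least half of the leaves are live with probability at least $63/64$. On the block of a node $v$ at level $j$, define

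$$f(x)=1(v\text{ is live})\,x_{s(v)}-\eta_{j+1}.$$

We claim that $\langle f,b_y\rangle\le0$ for every $y$. This is clear for the $u_v$. For (11) at level $j$ there are three cases.

- If $v$ is not live, or is not sound, none of its children is live, and both halves of (11) contribute at most zero.
- If $v$ is live and sound and $s=s(v)$, the first half contributes at most $-1/2$ and the second at most $1/2$.
- If $v$ is live and sound and $s\ne s(v)$, the first half contributes at most zero. The pattern agrees with the children's states on a fraction at most $\eta_j$, which the constant $-\eta_j$ offsets.

When half of the leaves are live, $\langle f,p^\circ\rangle\ge(1/4-1/128)/\ell\ge1/(5\ell)$. Since $|f|\le2$, every mixture of the $b_y$ is then at $L^1$ distance at least $1/(10\ell)$ from $p^\circ$. By (12) and Pinsker's inequality, $F(1)\ge\lambda\kappa+\lambda/(200\ell^2)$.

Now replace the infinite distortions by a sufficiently large finite number. This preserves (13), and by (8) it lowers $F(1)$ arbitrarily little. By (1), with probability at least $63/64$ under the second prior,

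$$R(D_0)\ge\lambda\kappa-D_0+\lambda/(400\ell^2).\tag{14}$$

*Comparison of the samples.* The law of the sequence of blocks in which the samples fall does not depend on the states. Call a leaf *exposed* if its block is sampled. Call a node at level $j$ exposed if at least $t_j$ of its children are exposed.

Condition on the sequence of blocks. If $v$ is unexposed, the conditional law given $s(v)$ of the states of the sampled leaves below $v$ does not depend on $s(v)$. This follows by induction on the level: the unexposed children contribute laws that do not depend on their states, and condition 1 applies to the exposed children. If no root is exposed, the two priors therefore give the same conditional law of the sample.

Any $i$ specified leaves are all sampled with probability at most $\delta_0^i$, where $\delta_0=N\lambda/M'=c_1/(2e^2)$. Sum this bound over all ways to select $t_j$ children of a node, then $t_{j-1}$ children of each of those, and so on. A node at level $j$ is exposed with probability at most

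$$\delta_j\equiv\binom{k_j}{t_j}\delta_{j-1}^{t_j}.$$

Here $\delta_1\le(ek_1\delta_0/t_1)^{t_1}\le e^{-t_1}$, and (9) then gives $\delta_j\le e^{-t_j}$ for every $j$. Some root is exposed with probability at most $k_{\ell+1}e^{-t_\ell}\le1/e$. This bounds the total variation distance between the two laws of the sample.

Threshold any estimator midway between the bounds (13) and (14). The two error probabilities of this test sum to at least $1-1/e$. Hence, for some source, the estimator errs by at least $\lambda/(800\ell^2)$ with probability at least $(1-1/e-1/64)/2>0.3$. The theorem follows from (10) and the definition of $\lambda$. □

Two questions are left open. When $N/m\to\infty$, Theorem 3 gives a root-mean-square lower bound of order $m/(N(\log^*m)^2)$, and we have no matching upper bound. Also, Theorem 1 is a statement about information. Its constants are enormous and its estimator searches over a very large family. We do not know whether the same rate can be attained in polynomial time.
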